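# Nearly Optimal Stochastic Decentralized Root Finding: Acceleration and Parallel Speedup without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study root finding for a strongly monotone average of cocoercive operators stored on $N$ nodes, with $q$ operators per node. The DSBA method of Shen et al. (2018) solves this problem in $O((\kappa+\kappa_g+q)\log\frac1\epsilon)$ iterations, where $\kappa$ and $\kappa_g$ are the condition numbers of the problem and of the graph. With the same oracle and weaker assumptions, we reduce this to
$$\tilde O\Big(\big(q+\sqrt{q\kappa/N}+\sqrt{\kappa\kappa_g}\big)\log\tfrac1\epsilon\Big),$$
where the hidden factor is polylogarithmic in $\min\{\kappa,Nq\}$. A lower bound for zero-respecting methods matches all three terms up to polylogarithmic factors. The operators need not be gradients, so Nesterov momentum is unavailable. Our method instead nests resolvents at several scales and evaluates dual variables only when they are sampled.

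## 1 Introduction

Many learning tasks over networks, including regularized risk minimization and convex-concave formulations of AUC maximization, ask for a root of a sum of monotone operators. Consider a connected network of $N\ge2$ nodes in which node $n$ holds operators $\mathcal B_{n,1},\dots,\mathcal B_{n,q}$ and communicates only with its neighbors. The task is to find $z^*$ such that
$$\mathcal B(z^*)=0,\qquad \mathcal B:=\frac1{Nq}\sum_{n=1}^N\sum_{i=1}^q\mathcal B_{n,i}.\tag{1}$$
Shen et al. (2018, Theorem 1) assume that every component is $1/L$-cocoercive and $\mu$-strongly monotone. Their method DSBA uses one component resolvent per node and one communication round in each iteration. It needs $O((\kappa+\kappa_g+q)\log\frac1\epsilon)$ iterations, where $\kappa=L/\mu$.

There are two obstacles to a better rate. The first is *acceleration*. Decentralized methods with a $\sqrt\kappa$ rate typically apply momentum to an objective function, and (1) has none. The second is *parallel speedup*. Sampling on $N$ nodes divides the variance by $N$, but existing accelerated resolvent methods do not benefit from this. Even with a server, minibatch Point-SAGA has the bound $O((q+\sqrt{q\kappa})\log\frac1\epsilon)$ for every $N$.

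We address both with a method called Decentralized Nested Resolvents (DNR). Our contributions are the following.

1. A one-level version, DNR-1, takes $O((q+\sqrt{q\kappa}+\sqrt{\kappa\kappa_g})\log\frac1\epsilon)$ iterations, of which $O(\sqrt{\kappa\kappa_g}\log\frac1\epsilon)$ involve communication. Up to a constant, this is never worse than the DSBA bound. Only the average $\mathcal B$ has to be strongly monotone.
2. Our main result is that the nested version replaces $\sqrt{q\kappa}$ by $\sqrt{q\kappa/N}$, at the price of a polylogarithmic factor independent of $\epsilon$. For $N=q=\sqrt\kappa$ and $\kappa_g=O(1)$, the bounds for DSBA, minibatch Point-SAGA and DNR scale as $\kappa$, $\kappa^{3/4}$ and $\tilde O(\kappa^{1/2})$.
3. Adapting standard hard instances, we show that this rate is optimal up to polylogarithmic factors among zero-respecting methods.

### Notations

Variables lie in a real Hilbert space $\mathcal X$, for example $\mathbb R^d$. For $X=(x_n)\in\mathcal X^N$ and a *table* $Y=(y_{n,i})\in\mathcal X^{Nq}$ we use the averaged norms
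$$|X|^2=\frac1N\sum_n|x_n|^2,\qquad |Y|^2=\frac1{Nq}\sum_{n,i}|y_{n,i}|^2,$$
and the corresponding inner products. For a random element, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. We set $\Pi=\mathbf 1\mathbf 1^\top/N$, and $\bar Y\in\mathcal X^N$ lists the local means $\frac1q\sum_iy_{n,i}$.

In a *sample $S$ of size $b$*, every node draws $b$ indices uniformly from $[q]$, all draws being independent. The local sample means of $Y$ form $Y_S\in\mathcal X^N$. Finally, $\theta=1/100$ and $\chi(h)=1+h^2/N$.

## 2 Related Work

**Table 1.** Bounds when all components are $1/L$-cocoercive and $\mu$-strongly monotone. Constants and $\log\frac1\epsilon$ are omitted. The factor $\Gamma$ is polylogarithmic in $\min\{\kappa,Nq\}$.

| Method | Setting | Iterations | Communication rounds |
|---|---|---|---|
| DSBA (Shen et al., 2018) | operators, graph | $q+\kappa+\kappa_g$ | $q+\kappa+\kappa_g$ |
| Kovalev et al. (2022) | operators, graph | $q+\kappa\sqrt q+\kappa\sqrt{\kappa_g}$ (leading terms) | $\kappa\sqrt{\kappa_g}$ (leading term) |
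| Zhang et al. (2024) | operators, server | $q+\kappa$ | $\sqrt\kappa$ |
| Condat & Richtárik (2024) | gradients, server | $q+\sqrt{q\kappa}$ | $q+\sqrt{q\kappa}$ |
| ADFS (Hendrikx et al., 2021) | gradients, graph | $q+\sqrt{q\kappa}+\sqrt{\kappa\kappa_g}$ | $\sqrt{\kappa\kappa_g}$ |
| DNR-1 (this paper) | operators, graph | $q+\sqrt{q\kappa}+\sqrt{\kappa\kappa_g}$ | $\sqrt{\kappa\kappa_g}$ |
| DNR (this paper) | operators, graph | $q+\Gamma(\sqrt{q\kappa/N}+\sqrt{\kappa\kappa_g})$ | $\Gamma\sqrt{\kappa\kappa_g}$ |

**Deterministic Methods:** Scaman et al. (2017) identified $\sqrt{\kappa\kappa_g}\log\frac1\epsilon$ as the communication complexity of smooth strongly convex minimization. Nguyen-Trung et al. (2026) give accelerated decentralized methods for monotone inclusions without strong monotonicity. Their rates are sublinear, and they use whole local operators.

**Stochastic Methods:** For minimization, Point-SAGA (Defazio, 2016) is accelerated on one machine, and ADFS is accelerated on a graph. Minibatch Katyusha (Allen-Zhu, 2017) obtains a parallel speedup, and Liu et al. (2024) reduce the total number of gradient calls on graphs. For gradients, then, a rate like ours is expected. The analyses of ADFS and of these Katyusha-type methods rely on function values and do not cover (1). The minibatch Point-SAGA proof of Condat & Richtárik (2024) adapts to operators, but has no gain in $N$.

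For operators, Kovalev et al. (2022) treat Lipschitz problems on graphs, and Zhang et al. (2024) treat cocoercive problems with a server. Both use forward evaluations, and their computation is linear in $\kappa$. The lower bound of Kovalev et al. concerns that forward oracle. The lower bound $\sqrt{q\kappa}$ of Hendrikx et al. (2021) allows the constants to differ between nodes. Neither conflicts with our result.

**Techniques:** Algorithm 1 belongs to the family of stochastic primal-dual methods (Chambolle et al., 2018; Condat & Richtárik, 2023). Like ADFS, it chooses randomly between computing and communicating. The nested method uses four further known tools:

- control variates (Johnson & Zhang, 2013);
- replace-one stability (Bousquet & Elisseeff, 2002);
- recursive regularization (Allen-Zhu, 2018);
- random truncation (Rhee & Glynn, 2015), applied to proximal points by Asi et al. (2021) and Carmon et al. (2022).

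To our knowledge, their combination in a recursion over implicitly stored dual tables is new, as is the resulting rate for operators.

## 3 Preliminary

### 3.1 Monotone Operators

We use the following hypothesis throughout.

**Assumption 1.** For all $x,x'\in\mathcal X$ and all $n,i$,
$$\langle\mathcal B_{n,i}x-\mathcal B_{n,i}x',x-x'\rangle\ge\tfrac1L|\mathcal B_{n,i}x-\mathcal B_{n,i}x'|^2,\qquad\langle\mathcal Bx-\mathcal Bx',x-x'\rangle\ge\mu|x-x'|^2.$$

Then (1) has a unique solution, and each $\mathcal A_{n,i}:=\mathcal B_{n,i}^{-1}$ is maximal monotone. We recall three standard facts about a maximal monotone $\mathcal T$ (Bauschke & Combettes, 2017).

- Adding a constant or a bounded skew linear map preserves maximal monotonicity.
- The resolvent $J_{\mathcal T}=(I+\mathcal T)^{-1}$ is everywhere defined, and $|J_{\mathcal T}c-J_{\mathcal T}c'|^2\le\langle c-c',J_{\mathcal T}c-J_{\mathcal T}c'\rangle$.
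- $J_{t\mathcal T^{-1}}(v)=v-tJ_{\mathcal T/t}(v/t)$ for $t>0$. Thus a resolvent of $\mathcal A_{n,i}$ costs one resolvent of $\mathcal B_{n,i}$.

Let $K\ge2$ and $s^*=J_{h\mathcal T}c$. The definition of the resolvent gives
$$s^*=J_{(h/K)\mathcal T}\big(\tfrac1Kc+(1-\tfrac1K)s^*\big).\tag{2}$$
For any $u$, the point $s=J_{(h/K)\mathcal T}(\frac1Kc+(1-\frac1K)u)$ therefore satisfies $|s-s^*|^2\le(1-\frac1K)\langle u-s^*,s-s^*\rangle$. Hence
$$|s-s^*|\le(1-\tfrac1K)|u-s^*|,\qquad|u-s|^2\le|u-s^*|^2-|s-s^*|^2.\tag{3}$$

### 3.2 Model of Computation

The mixing matrix $W$ is symmetric, vanishes on pairs of distinct nonadjacent nodes, and satisfies $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}\{\mathbf 1\}$. Let $1/\kappa_g$ be the smallest positive eigenvalue of $I-W$. This differs from the convention of Shen et al. by a factor of two.

In one *iteration*, each node evaluates at most one resolvent $J_{t\mathcal B_{n,i}}$ and then sends at most one vector to its neighbors. The nodes know $\mu,L,N,q,\kappa_g$ and share a random seed.

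Given a common starting point $z^0$, an output $X$ is *$\epsilon$-accurate* if
$$\mathbb E\frac1N\sum_n|x_n-z^*|^2\le\epsilon R_0^2,\qquad R_0^2:=|z^0-z^*|^2+\frac{2}{\mu LNq}\sum_{n,i}|\mathcal B_{n,i}z^*|^2.$$

## 4 Problem Formulation

Let $H$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$. For the upper bounds we divide all components by $\mu H$. They become $1/H$-cocoercive, and their average becomes $1/H$-strongly monotone. Put $U=(\kappa_g(I-W))^{1/2}$, so that
$$U\Pi=0,\qquad I-\Pi\preceq U^2\preceq\kappa_gI.$$

A *state* is $u=(X,Y,Q)$, where $Y$ is a table, $X,Q\in\mathcal X^N$ and $\Pi Q=0$. Its norm is given by $|u|^2=|X|^2+|Y|^2+|Q|^2$. For a *shift* $\xi\in\mathcal X^N$, define
$$\mathcal T_\xi(X,Y,Q)=\Big(\bar Y+\xi+UQ,\ \ (\mathcal A_{n,i}y_{n,i}-x_n)_{n,i},\ \ -UX\Big),\qquad J_h^\xi=J_{h\mathcal T_\xi}.$$
The linear coupling is skew, so $\mathcal T_\xi$ is maximal monotone. A root $u^*$ of $\mathcal T_0$ is given by $x_n^*=z^*$, $y^*_{n,i}=\mathcal B_{n,i}z^*$ and $UQ^*=-\bar Y^*$. The last equation is solvable because $\Pi\bar Y^*=0$.

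For a state $c=(c_X,(c_{n,i}),c_Q)$, the point $(X,Y,Q)=J_h^\xi c$ is characterized by
$$X+h(\bar Y+\xi+UQ)=c_X,\qquad y_{n,i}=J_{h\mathcal A_{n,i}}(c_{n,i}+hx_n),\qquad Q=c_Q+hUX.\tag{4}$$
It can therefore be recovered from $X$ by the *lift*
$$\Psi_{h,c}(X)=\Big(X,\ \big(J_{h\mathcal A_{n,i}}(c_{n,i}+hx_n)\big)_{n,i},\ c_Q+hUX\Big).$$
The lift does not depend on $\xi$. It is $1$-Lipschitz in $c$, and for $h\ge1$ it is $2h\sqrt{\kappa_g}$-Lipschitz in $X$. Applying (2) to each entry, and checking the $Q$-part directly, gives
$$p=\Psi_{h,c}(X)\quad\Longrightarrow\quad p=\Psi_{h/2,\,(c+p)/2}(X).\tag{5}$$

## 5 Decentralized Nested Resolvents

Both versions of our method start at $u^0=((z^0)_n,0,0)$ and perform *epochs* $u^{t+1}\approx J_H^0u^t$. They differ in how they approximate this resolvent. The basic routine is the following.

> **Algorithm 1** (approximates $J_h^\xi c$ for $h\ge1$, starting from a state $(X,Y,Q)$)
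>
> Set $\sigma=\frac1{4(1+h/\sqrt q)}$, $\tau=\frac1{4h\sqrt{\kappa_g}}$ and $\frac1\alpha=\frac q\sigma+\frac1\tau=4(q+h\sqrt q+h\sqrt{\kappa_g})$. One step is:
>
> 1. Compute $V=\big(X+\alpha[c_X-h(\bar Y+\xi+UQ)]\big)/(1+\alpha)$.
> 2. With probability $\alpha/\tau$, using a shared coin, set
> $$Q^+=\frac{Q+\tau(c_Q+hUV)}{1+\tau},\qquad X^+=V-\tau hU(Q^+-Q).$$
> 3. Otherwise, each node $n$ draws $i$ uniformly from $[q]$ and sets
> $$y_{n,i}^+=J_{\frac{\sigma h}{1+\sigma}\mathcal A_{n,i}}\Big(\frac{y_{n,i}+\sigma(c_{n,i}+hv_n)}{1+\sigma}\Big),\qquad x_n^+=v_n-\frac{\sigma h}q(y^+_{n,i}-y_{n,i}).$$
>
> All other variables keep their values.

An epoch of **DNR-1** consists of $\lceil10/\alpha\rceil$ steps with $h=H$, $\xi=0$ and $c=u^t$, started at $u^t$.

To gain from $N$, we must approximate resolvents without reading whole tables. We therefore give each subroutine an estimate $m$ of the local means of its starting table, and we treat the estimation error as a shift.

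**Definition 1.** An *$h$-solver* takes states $c$ and $u_0=(X_0,Y_0,Q_0)$ and a vector $m\in\mathcal X^N$. For every such input, it returns a random $X$ with
$$\|\Psi_{h,c}(X)-J_h^\xi c\|\le\theta\,|u_0-J_h^\xi c|,\qquad\text{where }\xi=m-\bar Y_0.\tag{6}$$

For small $h$ we solve a subsampled problem.

> **Algorithm 2** (bottom level; scale $h$, input $c,u_0,m$)
>
> 1. Draw a sample $S$ of size $b=\lceil10^5\chi(h)\rceil$.
> 2. Form the instance whose $b$ components at each node are the sampled ones, with repetitions. Restrict the tables of $c$ and $u_0$ accordingly, and use the shift $m-(Y_0)_S$.
> 3. Starting from the restricted $u_0$, run $\lceil\frac2\alpha\ln(800h\sqrt{\kappa_g})\rceil$ steps of Algorithm 1 on this instance, with $b$ in place of $q$. Return $X$.

For larger $h$ we reduce to the scale $h'=h/K$ by iterating (2). Random truncation makes each step nearly unbiased, using fewer than two calls on average. The successive halving of $h$ in the stages below ensures that the output remains accurate after it is lifted.

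> **Algorithm 3** (scale $h$, ratio $K=2^k\ge2$, input $c,u_0,m$; uses an $h'$-solver with $h'=h/K$)
>
> Set $\delta=\theta/(600K^4)$ and $b=\lceil\chi(h')/\delta^2\rceil$.
>
> For a state $u'$ with table $Y'$, the operation $\mathrm{Call}(c',u')$ draws a fresh sample $S$ of size $b$ and runs the $h'$-solver on $(c',\,u',\,m+(Y'-Y_0)_S)$.
>
> Set $c_0=c$ and $u=u_0$. For each stage $a=0,\dots,k-1$, put $K_a=K/2^a$ and do the following.
>
> 1. Repeat $30K_a$ times:
>    - Set $c'=\frac1{K_a}c_a+(1-\frac1{K_a})u$ and $v_0=u$.
>    - Draw a shared $G\in\{1,\dots,k+1\}$ with $\mathbb P(G\ge i)=2^{1-i}$.
>    - For $i=1,\dots,G$, set $v_i=\Psi_{h',c'}(\mathrm{Call}(c',v_{i-1}))$.
>    - Update $u\leftarrow v_0+\sum_{i=1}^G2^{i-1}(v_i-v_{i-1})$.
> 2. Set $u_{a+1}=u$ and $c_{a+1}=(c_a+u_{a+1})/2$.
>
> Return $\mathrm{Call}(c_k,u_k)$.

**Choice of scales.** Let $h_0=H$, and let $h_1$ be the largest power of two not exceeding $\min\{H,\sqrt{Nq}\}$. For $\ell\ge1$ put $r_\ell=h_1/h_\ell$. If $r_\ell^2\ge h_1$, stop and set $\ell_*=\ell$. Otherwise define $h_{\ell+1}$ by taking $h_\ell/h_{\ell+1}$ to be the smallest power of two strictly greater than $r_\ell^{1/11}$.

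Level $\ell<\ell_*$ is Algorithm 3 at scale $h_\ell$, and it calls level $\ell+1$. Level $\ell_*$ is Algorithm 2. At level $0$ we use the exact means $\bar Y'-\bar Y_0$ in place of $(Y'-Y_0)_S$. Level $0$ is omitted if $h_0=h_1$.

An epoch of **DNR** runs the top level on $(u^t,u^t,\bar Y^t)$, obtains $X$, and sets $u^{t+1}=\Psi_{H,u^t}(X)$.

### 5.1 Implementation with Implicit Tables

Node $n$ stores its rows of $X$ and $UQ$; the variable $Q$ itself is never needed. A lift, or step 2 of Algorithm 1, then requires one multiplication by $U^2=\kappa_g(I-W)$, which is one communication round. No other operation communicates.

The tables of the epoch loop and of level $0$ are stored in full. The tables created by Algorithm 3 at levels $\ell\ge1$ are not. Each arises from stored tables through lifts and entrywise linear combinations. Node $n$ keeps a *record* of these operations, consisting of their scalar coefficients and its own row $x_n$ of the argument of each lift.

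When entry $(n,i)$ is sampled, the node replays the record for that index alone. This costs one resolvent per recorded lift. Since a call returns only $X$, its part of the record is erased when it returns. The record therefore stays short.

## 6 Convergence Analysis

We first show that an exact epoch contracts by a constant factor. This is the only place where the constants in Assumption 1 enter. All proofs are in Section 8.

**Lemma 1.** For every state $c$,
$$|J_H^0c-u^*|\le\sqrt{36/37}\,|c-u^*|\qquad\text{and}\qquad|c-J_H^0c|\le|c-u^*|.$$

The next lemma gives the rate of the basic routine.

**Lemma 2.** One step of Algorithm 1 satisfies $\mathbb E|u^+-J_h^\xi c|^2\le(1-\alpha)|u-J_h^\xi c|^2$.

The speedup comes from the following estimate. Only the network average of an error in the shift is amplified by $h$.

**Lemma 3.** We have $|J_h^{\xi+\eta}c-J_h^\xi c|^2\le h^2|\Pi\eta|^2+|\eta|^2$. If $\eta=Z_S-\bar Z$ for a fixed table $Z$ and a sample $S$ of size $b$, then the right side has expectation at most $\chi(h)|Z|^2/b$.

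With this estimate we verify (6) at every level and bound the cost.

**Lemma 4.** For $h\ge1$, Algorithm 2 is an $h$-solver.

**Lemma 5.** If Algorithm 3 uses an $h/K$-solver, then it is an $h$-solver. This also holds when exact means replace the sample means.

**Lemma 6.** Let $\Gamma_0=\log^{56}(2h_1)\log(2h_1\kappa_g)$. In expectation, an epoch of DNR takes
$$O\big(q+\Gamma_0H(\sqrt{q/N}+\sqrt{\kappa_g})\big)$$
iterations and $O(\Gamma_0H\sqrt{\kappa_g})$ communication rounds.

These lemmas give the main theorem.

**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon\le1/2$. The counts below are expectations, and the implied constants are absolute.

**(a)** DNR-1 returns an $\epsilon$-accurate output in
$$O\Big(\big(q+\sqrt{q\kappa}+\sqrt{\kappa\kappa_g}\big)\log\tfrac1\epsilon\Big)$$
iterations, with $O(\sqrt{\kappa\kappa_g}\log\frac1\epsilon)$ communication rounds.

**(b)** Run DNR if $\kappa_g<q<\kappa$, and DNR-1 otherwise. With $\Gamma=\log^{57}(2\min\{\kappa,Nq\})$, this returns an $\epsilon$-accurate output in
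$$O\Big(\Big(q+\Gamma\sqrt{q\kappa/N}+\Gamma\sqrt{\kappa\kappa_g}\Big)\log\tfrac1\epsilon\Big)$$
iterations, with $O(\Gamma\sqrt{\kappa\kappa_g}\log\frac1\epsilon)$ communication rounds.

For the lower bound, take $\mathcal X=\ell^2$ and $z^0=0$. A possibly randomized method is *zero-respecting* if each node queries, sends and outputs only vectors supported on coordinates that were nonzero in an oracle answer or message it has already received. It may use forward evaluations in place of resolvents. DSBA and both of our methods are zero-respecting.

**Theorem 2.** Let $\kappa\ge2$, and suppose the graph contains two sets of $\lceil N/4\rceil$ nodes at distance $D\ge1$. There is an instance, with every component $1/L$-cocoercive and $\mu$-strongly monotone, on which every zero-respecting method needs
$$\Omega\Big(\Big(\frac q{\log(2+Nq/\kappa)}+\sqrt{q\kappa/N}+D\sqrt\kappa\Big)\log\tfrac1\epsilon\Big)$$
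expected iterations for all sufficiently small $\epsilon$. For every divisor $p\ge2$ of $N$, there is such a network with $\kappa_g=\Theta(p^2)$ and $D\ge\sqrt{\kappa_g}/4$.

**Remark 1.** A classical example shows that resolvents are essential. Let every component be $z\mapsto\mu z+\frac{L-\mu}2(z-\mathsf Sz)-e_1$, where $\mathsf S$ is the right shift on $\ell^2$. This operator is $1/L$-cocoercive and $\mu$-strongly monotone, and its root is a geometric sequence with ratio $\frac{\kappa-1}{\kappa+1}$. Forward evaluations reveal one coordinate per iteration. A zero-respecting method restricted to them therefore needs $\Omega(\kappa\log\frac1\epsilon)$ iterations for $\kappa\ge2$ and small $\epsilon$.

## 7 Conclusion

We have determined, up to polylogarithmic factors, the worst-case iteration complexity of zero-respecting methods for the problem class of DSBA. With component resolvents, cocoercive operators admit both acceleration and parallel speedup.

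The constants and the exponent in $\Gamma$ are large and have not been optimized. Theorem 1(b) is thus a complexity result, and DNR-1 is the version suited to implementation. Our messages are dense, and we do not address the sparse communication scheme of Shen et al. Whether $\Gamma$ can be removed remains open.

## 8 Supplementary Material

We abbreviate an index $(n,i)$ by $j$.

### 8.1 Proof of Lemma 1

Subtract $u^*$ from all states and replace $\mathcal B_j$ by $\mathcal B_j(z^*+\cdot)-\mathcal B_jz^*$. We may then assume $u^*=0$ and $\mathcal B_j0=0$.

Write $u=(X,Y,Q)=J_H^0c$ and $\Delta=c-u\in H\mathcal T_0u$. There are points $a_j$ with $y_j=\mathcal B_ja_j$ such that
$$\Delta_X=H(\bar Y+UQ),\qquad\Delta_j=H(a_j-x_n),\qquad\Delta_Q=-HUX.$$
By skewness and cocoercivity,
$$\langle\Delta,u\rangle=\frac H{Nq}\sum_j\langle a_j,y_j\rangle\ge|Y|^2.\tag{7}$$
Since $H\ge1$ and $U^2\succeq I-\Pi$, we also have
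$$|Q|\le|UQ|\le|Y|+|\Delta|,\qquad H|(I-\Pi)X|\le|\Delta_Q|.$$

It remains to bound $\bar x=\frac1N\sum_nx_n$. The table $d_j=a_j-\bar x$ satisfies $H|d|\le|\Delta_Y|+|\Delta_Q|\le\sqrt2|\Delta|$. Put $g_j=\mathcal B_j(\bar x/2)$. Cocoercivity between $a_j$ and $\bar x/2$ gives
$$\langle g_j-y_j,\bar x/2\rangle\le\langle y_j-g_j,d_j\rangle-\tfrac1H|y_j-g_j|^2\le\tfrac H4|d_j|^2.$$
Average over $j$, and use the strong monotonicity of $\mathcal B$ and the identity $\Pi\bar Y=\Pi\Delta_X/H$. This yields
$$\frac{|\bar x|^2}{4H}\le\frac{|\Delta||\bar x|}{2H}+\frac{|\Delta|^2}{2H}.$$
Thus $|\bar x|\le(1+\sqrt3)|\Delta|$, and so $|X|^2\le9|\Delta|^2$. Using (7),
$$|u|^2\le11|\Delta|^2+3|Y|^2\le11|\Delta|^2+3|\Delta||u|,$$
which implies $|u|\le6|\Delta|$. Finally, (7) gives $|c|^2\ge|u|^2+|\Delta|^2\ge\frac{37}{36}|u|^2$. Both claims follow. ∎

### 8.2 Proof of Lemma 2

Subtract $J_h^\xi c$ from the states, and subtract its $X$-part from $V$. By (4), the resulting errors satisfy $(1+\alpha)V=X-\alpha h(\bar Y+UQ)$. Since $\alpha\le1/2$,
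$$|V|^2+2\alpha h\langle V,\bar Y+UQ\rangle=|X|^2-|X-V|^2-2\alpha|V|^2\le(1-\alpha)|X|^2.\tag{8}$$

Consider a computation step at node $n$, and write $y=y_{n,i}$ and $d=y^+-y$. Monotonicity of $\mathcal A_{n,i}$ gives $\langle d+\sigma y^+-\sigma hv_n,y^+\rangle\le0$. Equivalently,
$$|y^+|^2-|y|^2+|d|^2+2\sigma|y^+|^2\le2\sigma h\langle v_n,y^+\rangle.$$
Divide by $q$ and add the expansion of $|x_n^+|^2=|v_n-\sigma hd/q|^2$. We have $\sigma^2h^2/q\le1/2$. Since $\sigma\le1/4$, we also have $\frac12|d|^2+2\sigma|y^+|^2\ge\sigma|y|^2$. Therefore
$$|x_n^+|^2+\frac{|y^+|^2-|y|^2}q\le|v_n|^2+\frac\sigma q\big(2h\langle v_n,y\rangle-|y|^2\big).$$
Averaging over $i$ and $n$ gives, conditionally on a computation step,
$$\mathbb E\big[|X^+|^2+|Y^+|^2\big]-|Y|^2\le|V|^2+\frac\sigma q\big(2h\langle V,\bar Y\rangle-|Y|^2\big).\tag{9}$$

In a communication step, $d=Q^+-Q$ satisfies $d+\tau Q^+=\tau hUV$. Hence
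$$|Q^+|^2-|Q|^2+|d|^2+2\tau|Q^+|^2=2\tau h\langle V,UQ^+\rangle.$$
Add the expansion of $|X^+|^2=|V-\tau hUd|^2$. Using $\tau^2h^2\kappa_g\le1/2$ and $\tau\le1/4$ in the same way, we get
$$|X^+|^2+|Q^+|^2-|Q|^2\le|V|^2+\tau\big(2h\langle V,UQ\rangle-|Q|^2\big).\tag{10}$$
Weight (9) and (10) by their probabilities $\alpha q/\sigma$ and $\alpha/\tau$, add them, and apply (8). ∎

### 8.3 Proof of Lemma 3

Let $u=(X,Y,Q)$ be the difference of the two resolvents. Monotonicity of $\mathcal T_0$ gives $|u|^2\le-h\langle\eta,X\rangle$. By (4), $|Q|=h|UX|\ge h|(I-\Pi)X|$. Therefore
$$|u|^2\le h|\Pi\eta||X|+|\eta||Q|\le\big(h^2|\Pi\eta|^2+|\eta|^2\big)^{1/2}|u|.$$
For $\eta=Z_S-\bar Z$, the rows are independent and centered. Hence $\mathbb E|\Pi\eta|^2=\mathbb E|\eta|^2/N$ and $\mathbb E|\eta|^2\le|Z|^2/b$. ∎

### 8.4 Proof of Lemma 4

Let $s=(X^s,Y^s,Q^s)=J_h^\xi c$, $E=|u_0-s|$ and $\beta=\sqrt{\chi(h)/b}\le10^{-5/2}$. Let $\hat u=(\hat X,\hat Y,\hat Q)$ be the exact resolvent of the subsampled instance. We write $s|_S$ for $s$ with its table restricted to the sample.

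**Error on the sample.** By (4), $s|_S$ is the resolvent of the subsampled instance with shift $\xi+\bar Y^s-(Y^s)_S$. The shift actually used exceeds this one by $Z_S-\bar Z$, where $Z=Y^s-Y_0$. Apply the first part of Lemma 3 to the subsampled instance, and then take expectations using the second part. This gives
$$\|\hat u-s|_S\|\le\beta E.\tag{11}$$

**Error on the whole table.** The map $F_j(x)=J_{h\mathcal A_j}(c_j+hx)$ is monotone and $h$-Lipschitz. Let $F(X)$ be the table $(F_{n,i}(x_n))$, and put $M=I+h^2U^2$. Eliminating $\hat Y$ and $\hat Q$ from (4) gives
$$M\hat X+h\,(F(\hat X)-Y_0)_S=c_X-hm-hUc_Q.\tag{12}$$
The right side does not depend on $S$.

Choose a node $n$ uniformly and independently of $S$. Replace its first sampled index $j$ by an independent copy $j'$. Let $\hat X'$ be the new solution of (12), and let $d=\hat X-\hat X'$.

Subtract the two versions of (12) and pair the result with $d$, summing over nodes. The draws common to both samples contribute nonnegative terms, by monotonicity. Hence
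$$\sum_l\langle d_l,(Md)_l\rangle\le\frac hb\langle g,d_n\rangle,\qquad g=\big(F_{j'}(\hat x_n')-y_{0,j'}\big)-\big(F_j(\hat x_n)-y_{0,j}\big).$$
By Cauchy–Schwarz, $|d_n|^2\le(M^{-1})_{nn}\sum_l\langle d_l,(Md)_l\rangle$. Moreover $M^{-1}\preceq\Pi+h^{-2}I$, so $(M^{-1})_{nn}\le\chi(h)/h^2$. It follows that
$$|F_{j'}(\hat x_n)-F_{j'}(\hat x_n')|\le h|d_n|\le\beta^2|g|.\tag{13}$$

The draws at each node are exchangeable, so
$$\|F_j(\hat x_n)-y_j^s\|=\|F_{j'}(\hat x_n')-y^s_{j'}\|=\|\hat Y-Y^s|_S\|.$$
In particular, (11) gives $\|g\|\le2(\beta+1)E\le4E$. It also shows that the triple
$$\big(\hat X-X^s,\ F_{j'}(\hat x'_n)-y^s_{j'},\ \hat Q-Q^s\big)$$
has $\|\cdot\|$-norm at most $\beta E$.

If $\hat x'_n$ is replaced by $\hat x_n$ in this triple, its norm becomes exactly $\|\Psi_{h,c}(\hat X)-s\|$. This is because $j'$ is uniform over all $Nq$ indices and independent of $S$. By (13),
$$\|\Psi_{h,c}(\hat X)-s\|\le(\beta+4\beta^2)E\le\theta E/2.$$

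**Error of the inner run.** By (11), $\|u_0|_S-\hat u\|\le2E$. Lemma 2, applied conditionally on $S$, gives $\|X-\hat X\|\le2E/(800h\sqrt{\kappa_g})$. The lift multiplies this error by at most $2h\sqrt{\kappa_g}$, which contributes a further $\theta E/2$. ∎

### 8.5 Proof of Lemma 5

Write $J$ for $J^\xi$, and put $s_a=J_{h/2^a}c_a$ and $E=|u_0-s_0|$.

**One call.** Condition on everything preceding $\mathrm{Call}(c',u')$, and let $s=J_{h'}c'$. The lower level sees the shift
$$\xi'=\xi+(Y'-Y_0)_S-(\bar Y'-\bar Y_0).$$
Lemma 3 gives $\|J_{h'}^{\xi'}c'-s\|\le\delta|u'-u_0|$. With exact means, the left side is zero. Apply (6) conditionally on $S$ and use the triangle inequality to obtain
$$\|\Psi_{h',c'}(\mathrm{Call}(c',u'))-s\|\le\theta|u'-s|+2\delta|u'-u_0|.\tag{14}$$

**One update.** Condition on everything preceding an update $u\to u^+$ in stage $a$. Put
$$s=J_{h'}c',\qquad e=|u-s|,\qquad\rho=|u-s_a|,\qquad R=|s-u_0|.$$
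For the analysis, generate all of $v_1,\dots,v_{k+1}$, independently of $G$. Since $\theta+2\delta\le1/8$, (14) gives $\|v_i-s\|\le\frac18\|v_{i-1}-s\|+2\delta R$. Hence
$$\|v_i-s\|\le8^{-i}e+3\delta R.$$

We have $u^+=v_{k+1}+\zeta$, where
$$\zeta=\sum_{i=2}^{k+1}\big(2^{i-1}\mathbf 1\{G\ge i\}-1\big)(v_i-v_{i-1}).$$
The $i$-th coefficient is centered, has variance below $2^{i-1}$, and is independent of the $v$'s. Thus $\mathbb E\zeta=0$. Using $2^{(k+1)/2}\le K$, we also get
$$\|\zeta\|\le\sum_{i=2}^{k+1}2^{(i-1)/2}\big(9\cdot8^{-i}e+6\delta R\big)\le\frac e4+15K\delta R.$$
Consequently,
$$\begin{aligned}\|u^+-s_a\|&\le\big(|s-s_a|^2+\|\zeta\|^2\big)^{1/2}+\|v_{k+1}-s\|\\&\le\Big(|s-s_a|^2+\frac{e^2}{16}\Big)^{1/2}+\frac e{8K}+18K\delta R.\end{aligned}$$

Now apply (3) with ratio $K_a\ge2$. It gives $e\le\rho$, $R\le\rho+|s_a-u_0|$, and
$$|s-s_a|^2+\frac{e^2}{16}\le\Big[\frac{15}{16}\Big(1-\frac1{K_a}\Big)^2+\frac1{16}\Big]\rho^2\le\Big(1-\frac1{K_a}\Big)\rho^2.$$
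Since $18K\delta\le1/(8K)$ and $K_a\le K$, we conclude that
$$\|u^+-s_a\|\le\Big(1-\frac1{4K_a}\Big)|u-s_a|+18K\delta|s_a-u_0|.\tag{15}$$

**All stages.** Norms are now unconditional. Put $\varepsilon_a=\|u_{a+1}-s_a\|$ and $\varepsilon_{-1}=E$. By (3) with ratio $2$,
$$|s_{a+1}-s_a|\le\tfrac12|u_{a+1}-s_a|,\qquad|u_{a+1}-s_{a+1}|\le|u_{a+1}-s_a|.\tag{16}$$
Iterate (15) $30K_a$ times, using Minkowski's inequality and $\exp(-7.5)\le\theta/16$. This gives
$$\varepsilon_a\le\frac\theta{16}\varepsilon_{a-1}+72K^2\delta\,\|s_a-u_0\|.$$
We claim that
$$\varepsilon_a\le\frac\theta8\,4^{-a}E\qquad(0\le a<k).\tag{17}$$
Suppose this holds for all smaller indices. Then (16) gives $\|s_a-u_0\|\le E+\frac12\sum_{0\le i<a}\varepsilon_i\le2E$. Since $K^{-2}\le4^{-a-1}$, the second term of the recursion is at most $0.06\,\theta4^{-a}E$. The first term is at most $\frac\theta{16}4^{-a}E$. This proves (17).

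**The output.** Let $X$ be the output, and put $p_a=\Psi_{h/2^a,c_a}(X)$. We have $\|u_k-u_0\|\le\varepsilon_{k-1}+\|s_{k-1}-u_0\|\le3E$. Thus (14) and (16) give
$$\|p_k-s_k\|\le\theta\varepsilon_{k-1}+6\delta E.$$
By (5) and the Lipschitz dependence of the lift on its center, $|p_a-p_{a+1}|\le\frac12|p_a-u_{a+1}|$. Combining this with (16),
$$|p_a-s_a|\le\tfrac12|p_a-s_a|+|p_{a+1}-s_{a+1}|+|u_{a+1}-s_a|.$$
Therefore $\|p_a-s_a\|\le2\|p_{a+1}-s_{a+1}\|+2\varepsilon_a$. Unrolling this and using (17),
$$\|p_0-s_0\|\le K(\theta\varepsilon_{k-1}+6\delta E)+\sum_{a=0}^{k-1}2^{a+1}\varepsilon_a\le\Big(\frac{\theta^2}4+6K\delta+\frac\theta2\Big)E\le\theta E.$$
This is (6). ∎

### 8.6 Proof of Lemma 6

**Number of levels.** For $1\le\ell<\ell_*$ we have
$$r_\ell^{12/11}<r_{\ell+1}\le2r_\ell^{12/11}<2h_1.$$
Both $r_{\ell+1}$ and $h_1$ are powers of two, so $r_{\ell+1}\le h_1$. Hence all scales are at least $1$.

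If $\ell_*\ge3$, then $r_2=2$ and $(12/11)^{\ell_*-3}\le\log_2r_{\ell_*-1}\le\log_2h_1$. Since $\ln120/\ln(12/11)<56$, in all cases
$$120^{\ell_*}=O(\log^{56}(2h_1)),\qquad\ell_*=O(\log(2h_1)).\tag{18}$$

**Number of calls.** A run of Algorithm 3 makes $30(2K-2)$ updates, and $\mathbb EG<2$. It therefore makes at most $120K$ calls in expectation, whatever its input. It always makes at most $60K(k+1)\le60K^2$ lifts. The expected number of runs of level $\ell$ in an epoch is thus at most $120^\ell H/h_\ell$.

**Level 0 and the epoch loop.** These perform $O(H/h_1)$ full lifts in expectation. Their cost is $O(qH/h_1)=O(q+H\sqrt{q/N})$ iterations.

**Levels $1\le\ell<\ell_*$.** Let $K=h_\ell/h_{\ell+1}$. The ratios are nondecreasing from level $1$ onward, so the record contains at most $60\ell K^2$ lifts.

Each Call evaluates table entries at $O(K^8\chi(h_\ell))$ indices per node. This count includes the entries needed to set up Algorithm 2, if that is the next level. Since $K^{11}\le2^{11}r_\ell$, one run of level $\ell$ has expected cost $O(\ell r_\ell\chi(h_\ell))$, excluding lower levels.

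Using $r_\ell h_\ell=h_1$ and $r_\ell^2<h_1$, all runs of this level together cost
$$O\Big(\ell\,120^\ell\frac H{h_1}\Big(r_\ell^2+\frac{h_1^2}N\Big)\Big)=O\Big(\ell\,120^\ell H\Big(1+\frac{h_1}N\Big)\Big).$$

**Level $\ell_*$.** Here $h=h_{\ell_*}\le\sqrt{h_1}$ and $b=O(1+h^2/N)$. One run takes
$$O\big((h+h^2/\sqrt N+h\sqrt{\kappa_g})\log(2h\kappa_g)\big)$$
steps. Since $h/\sqrt N\le\sqrt{h_1/N}\le1+h_1/N$, all runs together cost
$$O\big(120^{\ell_*}H(h_1/N+\sqrt{\kappa_g})\log(2h_1\kappa_g)\big).$$

The iteration bound now follows from $h_1/N\le\sqrt{q/N}$ and (18). For communication, each lift uses one round, and each run of Algorithm 2 uses $O(h\sqrt{\kappa_g}\log(2h\kappa_g))$ rounds in expectation. Summing over the runs gives the second bound. ∎

### 8.7 Proof of Theorem 1

Conditionally on $u^t$, both methods satisfy
$$\|u^{t+1}-J_H^0u^t\|\le\theta|u^t-J_H^0u^t|.$$
For DNR-1 this follows from Lemma 2 and $\exp(-10)\le\theta^2$. For DNR it follows from Lemmas 4 and 5, because the top level receives the shift $\xi=0$.

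Lemma 1 then gives
$$\|u^{t+1}-u^*\|\le\big(\sqrt{36/37}+\theta\big)\|u^t-u^*\|\le0.997\,\|u^t-u^*\|.$$
We have $|Q^*|\le|Y^*|$, and the scaling factor satisfies $(\mu H)^2\ge\mu L$. Hence $|u^0-u^*|\le R_0$, and $O(\log\frac1\epsilon)$ epochs suffice.

An epoch of DNR-1 has $O(q+H\sqrt q+H\sqrt{\kappa_g})$ steps. In expectation, $O(1/\tau)=O(H\sqrt{\kappa_g})$ of them communicate. This proves (a).

If $q\le\kappa_g$ or $\kappa\le q$, then $\sqrt{q\kappa}\le q+\sqrt{\kappa\kappa_g}$, so (a) implies (b). Otherwise $\kappa_g<q\le\min\{\kappa,Nq\}$ and $h_1\le2\sqrt{\min\{\kappa,Nq\}}$. Then $\Gamma_0=O(\Gamma)$, and Lemma 6 proves (b). ∎

### 8.8 Proof of Theorem 2

We split Nesterov's chain quadratic, following Woodworth & Srebro (2016) and Scaman et al. (2017). For $z=(z_k)_{k\ge1}\in\ell^2$, with the convention $z_0=1$, let
$$g_{\rm e}(z)=\tfrac12\sum_{k\ge0\text{ even}}(z_k-z_{k+1})^2,\qquad g_{\rm o}(z)=\tfrac12\sum_{k\text{ odd}}(z_k-z_{k+1})^2.$$
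Put $a_0=(L-\mu)/2\ge L/4$. The operators $\mu I$, $\mu I+a_0\nabla g_{\rm e}$ and $\mu I+a_0\nabla g_{\rm o}$ are gradients of $\mu$-strongly convex, $L$-smooth functions. They are therefore admissible components.

These operators and their resolvents are block diagonal, with blocks of size at most two. A query supported on $\{1,\dots,k\}$ can reveal only coordinate $k+1$. Doing so requires $g_{\rm e}$ when $k$ is even and $g_{\rm o}$ when $k$ is odd.

For $a>0$, the root of $\mu I+a\nabla(g_{\rm e}+g_{\rm o})$ is $z_k=e^{-\omega k}$, where $2\cosh\omega=2+\mu/a$. In particular,
$$\omega\le\min\{\sqrt{\mu/a},\ \ln(2+\mu/a)\}.$$
A vector supported on $\{1,\dots,k\}$ has relative squared error at least $e^{-2\omega k}$.

**Computation.** Split $\ell^2$ into $P=\lfloor Nq/2\rfloor\ge Nq/3$ copies of itself. Assign two components to each copy, with $g_{\rm e}$ and $g_{\rm o}$ acting on that copy and $\mu I$ acting on the whole space. A leftover component is $\mu I$. On each copy the average operator has $a=a_0/(Nq)$, so $\mu/a\le4Nq/\kappa$.

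In $T$ iterations at most $NT$ coordinates are revealed, which is at most $3T/q$ per copy on average. By convexity, the relative squared error of every node is at least $e^{-6\omega T/q}$. Jensen's inequality extends this bound to random $T$, with $\mathbb ET$ in the exponent.

The instance does not depend on $\epsilon$, so $\mathbb ET=\Omega(\frac q\omega\log\frac1\epsilon)$ for all small $\epsilon$. The two bounds on $\omega$ give the first two terms.

**Communication.** Let all components be $\mu I+a_0\nabla g_{\rm e}$ on the first set of nodes, $\mu I+a_0\nabla g_{\rm o}$ on the second, and $\mu I$ elsewhere. Then $a\ge L/16$, so $\omega\le4/\sqrt\kappa$.

Consecutive coordinates are first revealed in opposite sets, and hence at least $D$ iterations apart. The relative squared error after $T$ iterations is therefore at least $e^{-8(1+T/D)/\sqrt\kappa}$. As before, this gives the third term. The harder of the two instances yields the sum of the three terms, up to a constant.

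**The network.** Arrange $p$ cliques of $N/p$ nodes along a path, and join consecutive cliques completely. With $\mathsf L_p$ the Laplacian of the path, take
$$W=(I-\tfrac14\mathsf L_p)\otimes\tfrac pN\mathbf 1\mathbf 1^\top.$$
Then $1/\kappa_g=\sin^2\frac\pi{2p}\in[p^{-2},\frac{\pi^2}4p^{-2}]$. The first and the last $\lceil p/4\rceil$ cliques each contain at least $\lceil N/4\rceil$ nodes. Their distance is $p-2\lceil p/4\rceil+1\ge p/4\ge\sqrt{\kappa_g}/4$. ∎
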